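# On Recovering the Signal Band from Finite-Time Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—The mutual information between a stationary Gaussian signal and its observation in white noise over a finite window, viewed as a function of the noise level, determines the Mercer eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the signal. However, these eigenvalues carry no frequency labels. In this paper, we ask what they reveal about the spectrum of a real signal with continuous autocorrelation, observed in one window of any fixed length $T$. We first derive an asymptotic formula for $\lambda_{k+1}/\lambda_k$ that holds for every band-limited spectrum with infinite support. Then we prove that a signal is band-limited if and only if $\lambda_{k+1}=O(\lambda_k/k^2)$. Furthermore, the eigenvalues of a band-limited signal determine the support of its spectrum up to isolated lines, and the set where its spectral density is positive up to a null set. Finally, when the time-bandwidth product is below an absolute constant, they determine the whole autocorrelation function.

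## I. Introduction

Zhu, Zhang, Wan, and Dai [1], [2] studied a stationary Gaussian signal $X(t)$ observed on $[0,T]$ in white Gaussian noise of power spectral density (PSD) $n_0/2$. Their analysis rests on the formula
$$I(T)=\frac12\sum_{k\ge1}\log\Big(1+\frac{\lambda_k}{n_0/2}\Big),\tag{1}$$
where the $\lambda_k$ are the Mercer eigenvalues of the autocorrelation on $[0,T]$. One of their two example signals is band-limited, and the other is not. This suggests an inverse question: *can the mutual information of one finite window tell whether the signal is band-limited, and if so, where its band lies?*

Earlier work mostly goes from the spectrum to the eigenvalues. As $T\to\infty$, the eigenvalues are distributed like the values of the PSD [3], and this limit law does not see the location of the band. For fixed $T$, Widom [4] found the decay of $\lambda_k$ for several classes of PSDs. For bounded, compactly supported PSDs it is $\log\lambda_k\sim-2k\log k$, whatever the band. Sharp formulas are classical for the flat PSD [4], [5]. Barthelmé and Usevich [6] found the leading terms of the eigenvalues of smooth kernel matrices as the window shrinks, and we borrow their use of elementary symmetric functions.

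In the inverse direction, Landau [7] proved that every finite list of real numbers is the spectrum of a real symmetric Toeplitz matrix. We know of no result that infers band-limitation, or locates the band, from the eigenvalues of a single window.

We answer the question for real stationary signals with continuous autocorrelation. The contributions are the following.

- **A criterion.** A signal is band-limited if and only if $\lambda_{k+1}=O(\lambda_k/k^2)$. No smoothness is assumed. The main tool is a new inequality for exponential sums.
- **Recovery of the band.** For a band-limited signal with infinitely many positive eigenvalues, we build from the ratios $\lambda_{k+1}/\lambda_k$ a tridiagonal matrix that differs from the Jacobi matrix of the spectrum by a trace class operator. It gives the support of the spectrum up to isolated lines, and the set where the PSD is positive up to a null set.
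- **Uniqueness for short windows.** If the time-bandwidth product of a signal is below an absolute constant, then no signal with a different autocorrelation, band-limited or not, has the same eigenvalues.

*Organization*: Section II formulates the problem. Section III derives the eigenvalue asymptotics. Section IV proves the three results above, and Section V concludes.

*Notations*: $\mathrm i$ is the imaginary unit; $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. For $\boldsymbol x=(x_1,\dots,x_n)$, we write $\Delta(\boldsymbol x)=\prod_{j<k}(x_j-x_k)$ and $p_m(\boldsymbol x)=\sum_jx_j^m$. The Schur polynomial of a partition $\kappa$ of size $|\kappa|$ is $s_\kappa$.

## II. The Finite-Time Mutual Information as Spectral Data

Subsection II-A fixes the model, and Subsection II-B expresses the data through the spectrum. Subsection II-C shows what cannot be expected.

### A. The Signal Model

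A *signal* is a nonzero, real, zero-mean stationary Gaussian process with continuous autocorrelation $R_X(\tau)=\int e^{2\pi\mathrm if\tau}F_X(\mathrm df)$. The measure $F_X$ is finite and even. Let $S_X$ be the density of its absolutely continuous part. The signal is *band-limited to $W$* if $\operatorname{supp}F_X\subset[-W,W]$. Its *band* $\mathcal B_X$ is the set of non-isolated points of $\operatorname{supp}F_X$.

We rescale the window to $[-1,1]$ and put
$$R(t)=R_X(Tt/2)=\int e^{\mathrm ixt}\,\mathrm d\mu(x),\qquad x=\pi Tf.\tag{2}$$
Band-limitation to $W$ then means $\operatorname{supp}\mu\subset[-c,c]$ with $c=\pi WT$.

Let $M$ be the operator on $\mathcal L^2([-1,1])$ with kernel $R(t-s)$. From now on, $\lambda_1\ge\lambda_2\ge\cdots$ are its positive eigenvalues, followed by zeros if there are only finitely many. The rescaling multiplies all eigenvalues by $2/T$, so it preserves their ratios. Since $R$ is real and even, we can choose real orthonormal eigenfunctions $\phi_k$, for $\lambda_k>0$, each of which is even or odd. They are continuous, and we set $b_k=\phi_k(1)$.

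### B. The Determinant Expansion

Define the entire function
$$D(z)=\prod_k(1+z\lambda_k)=\sum_{n\ge0}e_nz^n.\tag{3}$$
Formula (1) becomes $e^{2I(T)}=D(T/n_0)$. Hence knowing $I(T)$ on an interval of noise levels is equivalent to knowing all the $\lambda_k$.

Fredholm's expansion and Andréief's identity give
$$e_n=\frac1{n!^2}\iint\big|\det[e^{\mathrm ix_jt_k}]\big|^2\,\mathrm d\boldsymbol t\,\mathrm d\mu^n(\boldsymbol x)=\frac1{n!}\int\det\mathbf G(\boldsymbol x)\,\mathrm d\mu^n(\boldsymbol x).\tag{4}$$
Here $\boldsymbol t\in[-1,1]^n$, and $\mathbf G(\boldsymbol x)$ is the Gram matrix of the functions $e^{\mathrm ix_jt}$. Distinct exponentials are linearly independent. Therefore the number $N\le\infty$ of positive eigenvalues equals the number of points of $\operatorname{supp}\mu$.

### C. Three Examples

1. *Fast decay does not imply band-limitation.* For any summable $m_k>0$, the kernel $R(t)=\sum_{k\ge1}m_k\cos\pi kt$ has the eigenvalues $m_k$, each twice. It is not band-limited.
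2. *Isolated lines cannot always be located.* The kernel $R(t)=\cos xt$ has the eigenvalues $1\pm\sin(2x)/(2x)$. These are the same for all positive multiples $x$ of $\pi/2$.
3. *The signal must be real.* The complex kernel $\frac12\sum_k\lambda_ke^{\mathrm i\pi kt}$ has any prescribed summable sequence of positive eigenvalues. It is not band-limited.

## III. An Asymptotic Formula for the Mercer Ratios

Subsection III-A relates the coefficients $e_n$ exactly to the Jacobi matrix of $\mu$. Subsection III-B turns this relation into eigenvalue asymptotics. Throughout this section, $\operatorname{supp}\mu\subset[-c,c]$.

### A. The Jacobi Matrix

In the basis of orthonormal polynomials of $\mu$, multiplication by $x$ is a symmetric tridiagonal matrix $\mathbf J$. Its diagonal is zero, and its off-diagonal entries $a_1,a_2,\dots$ lie in $(0,c]$. If $N<\infty$, we set $a_k=0$ for $k\ge N$. For Lebesgue measure on $[-1,1]$ the entries are $\beta_k=k/\sqrt{4k^2-1}$. Heine's formula reads
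$$H_n(\mu):=\frac1{n!}\int\Delta(\boldsymbol x)^2\,\mathrm d\mu^n=\mu(\mathbb R)^n\prod_{k=1}^{n-1}(a_1\cdots a_k)^2.\tag{5}$$

For $n\le N$, the *ensemble* of $\mu$ is the probability measure proportional to $\Delta(\boldsymbol x)^2\mathrm d\mu^n$. Let $\mathbf P_n$ project onto the polynomials of degree less than $n$. For a real polynomial $g$, the following formulas are standard [8] and do not require $\mu$ to be even:
$$\mathbb E\sum_jg(x_j)=\operatorname{tr}\mathbf P_ng(\mathbf J)\mathbf P_n,\qquad\operatorname{Var}\sum_jg(x_j)=\|(1-\mathbf P_n)g(\mathbf J)\mathbf P_n\|_{\rm HS}^2.\tag{6}$$

The exponential series and the Cauchy–Binet formula give the character expansion of Itzykson and Zuber [9]:
$$\det[e^{x_jy_k}]=\frac{\Delta(\boldsymbol x)\Delta(\boldsymbol y)}{\prod_{k<n}k!}\,\mathcal H(\boldsymbol x,\boldsymbol y),\qquad\mathcal H(\boldsymbol x,\boldsymbol y)=\sum_\kappa\frac{s_\kappa(\boldsymbol x)s_\kappa(\boldsymbol y)}{(n)_\kappa}.\tag{7}$$
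Here $\kappa$ has at most $n$ rows, and $(n)_\kappa=\prod(n+j-l)$ over the cells of $\kappa$, where $l$ is the row and $j$ the column. The series converges absolutely and locally uniformly.

Let $\boldsymbol x$ and $\boldsymbol t$ be drawn independently from the ensembles of $\mu$ and of Lebesgue measure on $[-1,1]$. Put $Z_n=\mathbb E|\mathcal H(\boldsymbol x,\mathrm i\boldsymbol t)|^2$ and $Z_0=1$. By (4) and (7),
$$e_n=\frac{H_n(\mu)H_n({\rm Leb})}{\prod_{k<n}k!^2}\,Z_n.$$
Set $q_n=e_n/e_{n-1}$ for $1\le n\le N$, with $q_0=\infty$ and $q_n=0$ for $n>N$. Then (5) yields the exact identity
$$\frac{q_{n+1}}{q_n}=\frac{a_n^2}{4n^2-1}\cdot\frac{Z_{n+1}Z_{n-1}}{Z_n^2},\qquad1\le n<N.\tag{8}$$

### B. The Ratio Formula

We need an estimate of $\mathcal H$ and a comparison of $q_n$ with $\lambda_n$.

**Lemma 1 (Gaussian approximation).** *Let $V(\boldsymbol x)=p_2(\boldsymbol x)/n-p_1(\boldsymbol x)^2/n^2$. For $\boldsymbol x\in[-c,c]^n$ and $\boldsymbol t\in[-1,1]^n$,*
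$$|\mathcal H(\boldsymbol x,\mathrm i\boldsymbol t)|^2=e^{-V(\boldsymbol x)V(\boldsymbol t)}+O(n^{-2}),\qquad|\mathcal H(\boldsymbol x,\boldsymbol t)|\le Ce^{|p_1(\boldsymbol x)|},\tag{9}$$
*with constants depending only on $c$.*

*Proof:* See Appendix A. ∎

**Lemma 2 (From coefficients to eigenvalues).** *Let $1\le n\le N$ and $0<\varepsilon\le1/100$, and put $\theta=1+10\varepsilon$. If $q_n/q_{n-1}\le\varepsilon$ and $q_{n+1}/q_n\le\varepsilon$, then $q_n/\theta\le\lambda_n\le\theta q_n$.*

*Proof:* By Newton's inequalities, $(q_m)$ is nonincreasing. On the circle $|z|=\theta/q_n$, the sum of $|e_mz^m|/|e_nz^n|$ over $m\ne n$ is therefore at most
$$\frac1{\theta(1-\varepsilon)}+\frac{\theta\varepsilon}{1-\theta\varepsilon}\le(1-8\varepsilon)+2\varepsilon<1.$$
By Rouché's theorem, $D$ has exactly $n$ zeros inside this circle. On $|z|=1/(\theta q_n)$, the same bound holds relative to the term $e_{n-1}z^{n-1}$, so exactly $n-1$ zeros lie inside. The zeros of $D$ are the numbers $-1/\lambda_k$, and the claim follows. ∎

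**Theorem 1 (Mercer ratios of a band-limited signal).** *Let $X$ be a band-limited signal with $N=\infty$, and define $\alpha_n=\sqrt{(4n^2-1)\lambda_{n+1}/\lambda_n}$. Then, as $n\to\infty$,*
$$\alpha_n^2=a_n^2\exp\Big(-\frac{a_{n+1}^2-a_{n-1}^2}{2n}+O(n^{-2})\Big).\tag{10}$$

*Proof:* By (6), we have $\mathbb Ep_1(\boldsymbol x)^2=a_n^2$, $\operatorname{Var}p_2(\boldsymbol x)\le2c^4$, and
$$\mathbb Ep_2(\boldsymbol x)=\sigma_n:=2\sum_{k<n}a_k^2+a_n^2.$$
The same formulas hold for $\boldsymbol t$ with $\beta_k$ in place of $a_k$. In particular,
$$\mathbb Ep_2(\boldsymbol t)=\frac{n(2n^2-1)}{4n^2-1}=\frac n2+O(1/n).$$

Put $Y=p_2(\boldsymbol x)p_2(\boldsymbol t)/n^2\in[0,c^2]$. Then $\mathbb E|V(\boldsymbol x)V(\boldsymbol t)-Y|=O(n^{-2})$, $\operatorname{Var}Y=O(n^{-2})$, and $\mathbb EY=\sigma_n/(2n)+O(n^{-2})$. Lemma 1 and Taylor's formula at $\mathbb EY$ give
$$\log Z_n=-\frac{\sigma_n}{2n}+O(n^{-2}).$$
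The increments of $\sigma_n$ are bounded, and $\sigma_{n+1}-2\sigma_n+\sigma_{n-1}=a_{n+1}^2-a_{n-1}^2$. Hence
$$\log\frac{Z_{n+1}Z_{n-1}}{Z_n^2}=-\frac{a_{n+1}^2-a_{n-1}^2}{2n}+O(n^{-2}).$$
Now (8) shows that $q_{n+1}/q_n=O(n^{-2})$, so Lemma 2 gives $\lambda_n=q_n(1+O(n^{-2}))$. Substituting this into (8) proves (10). ∎

*Remark 1:* For the flat PSD, $a_n=c\beta_n$, and (10) recovers the classical ratio $\lambda_{n+1}/\lambda_n\sim(c/4n)^2$. Theorem 1 also allows singular measures and supports with infinitely many gaps. The summability of its error term is needed in Subsection IV-C.

## IV. Proof of the Criterion and Recovery of the Band

In this section the signal is no longer assumed to be band-limited. We first bound the boundary values $b_k$ in terms of the eigenvalues alone. We then prove the criterion, recover the band, and treat short windows.

### A. Boundary Values of the Eigenfunctions

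For distinct real $x_1,\dots,x_n$, let $K_{\boldsymbol x}(s,t)$ be the kernel of the orthogonal projection of $\mathcal L^2([-1,1])$ onto the span of the functions $e^{\mathrm ix_jt}$. Known Turán-type inequalities give $K_{\boldsymbol x}(1,1)=O(n^2)$, and this order is attained [10]. The Cauchy–Schwarz inequality gives the same bound at opposite endpoints. The next lemma gains a factor of $n$ there.

**Lemma 3 (Opposite-endpoint inequality).** *For all distinct real $x_1,\dots,x_n$, we have $|K_{\boldsymbol x}(1,-1)|\le2n$.*

*Proof:* See Appendix B. ∎

The order is sharp. When all frequencies tend to zero, the span tends to the polynomials of degree less than $n$, and $|K_{\boldsymbol x}(1,-1)|\to n/2$.

**Lemma 4 (Boundary values).** *For every signal and every simple eigenvalue $\lambda_k>0$,*
$$b_k^2\le4\Big(\sum_j\frac{\lambda_j}{\lambda_j+\lambda_k}\Big)\prod_{j\ne k}\frac{\lambda_k+\lambda_j}{|\lambda_k-\lambda_j|}.\tag{11}$$

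*Proof:* We write the resolvent as an average of projections, a device familiar from determinantal sampling [11]. Consider the entire function
$$A(z)=\sum_jz\lambda_j\phi_j(1)\phi_j(-1)\prod_{l\ne j}(1+z\lambda_l)=\sum_{n\ge1}A_nz^n.$$
Fredholm's formula for the first minor states that
$$A_n=\frac1{(n-1)!}\int\det[R(s_j-t_l)]_{j,l=1}^n\,\mathrm dt_2\cdots\mathrm dt_n,$$
where $s_1=1$, $t_1=-1$, and $s_j=t_j$ for $j\ge2$. By Andréief's identity, the determinant equals
$$\frac1{n!}\int\det[e^{\mathrm ix_ls_j}]\,\overline{\det[e^{\mathrm ix_lt_j}]}\,\mathrm d\mu^n(\boldsymbol x).$$
Only tuples with distinct entries contribute. Passing to an orthonormal basis of the span of the exponentials extracts the factor $\det\mathbf G(\boldsymbol x)$. Integration over $t_2,\dots,t_n$ then leaves $(n-1)!\,K_{\boldsymbol x}(1,-1)$. Thus
$$A_n=\frac1{n!}\int K_{\boldsymbol x}(1,-1)\det\mathbf G(\boldsymbol x)\,\mathrm d\mu^n(\boldsymbol x).$$

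Lemma 3 and (4) give $|A_n|\le2ne_n$. Hence $|A(-y)|\le2yD'(y)$ for $y>0$. At $y=1/\lambda_k$, this reads
$$b_k^2\prod_{j\ne k}\Big|1-\frac{\lambda_j}{\lambda_k}\Big|\le4\Big(\sum_j\frac{\lambda_j}{\lambda_j+\lambda_k}\Big)\prod_{j\ne k}\Big(1+\frac{\lambda_j}{\lambda_k}\Big),$$
which is (11). ∎

### B. The Criterion for Band-Limitation

The commutator of differentiation with a difference kernel on an interval has rank at most two; see [12]. This classical fact lets the boundary values control the bandwidth.

**Lemma 5 (The matrix of differentiation).** *Every $\phi_j$ belongs to $C^1[-1,1]$. Over the indices of positive eigenvalues, define $\Omega_{jk}=\sqrt{\lambda_j/\lambda_k}\,\langle\phi_j',\phi_k\rangle$. Then $\Omega_{jj}=0$, and*
$$|\Omega_{jk}|\le\frac{2\sqrt{\lambda_j\lambda_k}\,|b_jb_k|}{|\lambda_j-\lambda_k|}\qquad\text{if }\lambda_j\ne\lambda_k.\tag{12}$$
*If $\boldsymbol\Omega$ is bounded on $\ell^2$, then $\operatorname{supp}\mu\subset[-\|\boldsymbol\Omega\|,\|\boldsymbol\Omega\|]$.*

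*Proof:* For $g\in C^1[-1,1]$, differentiating $(Mg)(t)=\int_{t-1}^{t+1}R(y)g(t-y)\,\mathrm dy$ gives
$$(Mg)'=Mg'+R(\cdot+1)g(-1)-R(\cdot-1)g(1).\tag{13}$$
Since $M$ is compact on $C[-1,1]$, it is compact on $C^1[-1,1]$. So $M-\lambda_j$ has index zero on $C^1$.

Suppose that the eigenspace of $\lambda_j$ in $\mathcal L^2$ has dimension $m$. It supplies $m$ independent functionals on $C^1$ that annihilate the range of $M-\lambda_j$. The kernel in $C^1$ therefore has dimension at least $m$, and so it is the whole eigenspace.

Take $g=\phi_j$ in (13). By Mercer's theorem, the right side lies in the closed span of the $\phi_k$, and hence so does $\phi_j'$. If $\phi_j$ and $\phi_k$ have the same parity, then $\langle\phi_j',\phi_k\rangle=0$. Otherwise, pairing (13) with $\phi_k$ gives
$$(\lambda_k-\lambda_j)\langle\phi_j',\phi_k\rangle=2\lambda_kb_jb_k.$$
This proves (12).

Let $\boldsymbol w(t)=(\sqrt{\lambda_k}\phi_k(t))_k$. Mercer's theorem gives $\langle\boldsymbol w(t),\boldsymbol w(s)\rangle=R(t-s)$, so $\boldsymbol w$ is a continuous curve in $\ell^2$. We have shown that $w_j'=\sum_k\Omega_{jk}w_k$ in $\mathcal L^2$.

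If $\boldsymbol\Omega$ is bounded, this series also converges pointwise, and integration gives $\boldsymbol w(t)=\boldsymbol w(0)+\int_0^t\boldsymbol\Omega\boldsymbol w(s)\,\mathrm ds$. Consequently,
$$R(t)=\langle e^{t\boldsymbol\Omega}\boldsymbol w(0),\boldsymbol w(0)\rangle,\qquad|t|\le1.$$
Thus $R$ is smooth near zero, so $\mu$ has all moments, and
$$\int x^{2m}\mathrm d\mu=|R^{(2m)}(0)|\le R(0)\|\boldsymbol\Omega\|^{2m}.$$
Letting $m\to\infty$ proves the last claim. ∎

**Theorem 2 (Criterion for band-limitation).** *Fix any $T>0$. A signal is band-limited if and only if*
$$\gamma:=\sup_{k:\,\lambda_k>0}k\sqrt{\lambda_{k+1}/\lambda_k}<\infty.\tag{14}$$
*If $\gamma\le1/2$, then it is band-limited to $W=300\gamma/(\pi T)$.*

*Proof:* Necessity is trivial when $N<\infty$, and follows from Theorem 1 when $N=\infty$.

Conversely, assume (14), and put $k_0=\max(1,\lceil2\gamma\rceil)$. Then $\lambda_{j+1}\le\lambda_j/4$ for all $j\ge k_0$. Every positive $\lambda_k$ with $k>k_0$ is therefore simple, and so is $\lambda_1$ if $k_0=1$.

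For these $k$, the sum in (11) is at most $(k-1)+\frac12+\frac13\le k$. The product in (11) is at most
$$\Big(\frac53\Big)^{k_0-1}\prod_{m\ge1}\Big(\frac{1+4^{-m}}{1-4^{-m}}\Big)^2\le4\Big(\frac53\Big)^{k_0-1}.$$
After absorbing the finitely many remaining indices into the constant, we obtain $b_k^2\le C_1k$ for all $k$. We may take $C_1=16$ when $k_0=1$.

For $j\ge k_0$ and $m\ge1$, we have $\lambda_{j+m}/\lambda_j\le\gamma^2j^{-2}4^{1-m}\le1/4$. Hence (12) gives
$$|\Omega_{j,j+m}|,\ |\Omega_{j+m,j}|\le\frac83\cdot\frac{\gamma\,2^{1-m}}j\cdot C_1\sqrt{j(j+m)}\le\frac{16}3C_1\gamma\,2^{-m}\sqrt{1+m}.$$
For each of the finitely many $j<k_0$, the entries $\Omega_{jk}$ and $\Omega_{kj}$ are $O(\sqrt k\,2^{-k})$. The absolute row and column sums of $\boldsymbol\Omega$ are thus uniformly bounded. By Schur's test, $\boldsymbol\Omega$ is bounded, and Lemma 5 shows that the signal is band-limited.

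If $\gamma\le1/2$, then $k_0=1$. Since $\sum_{m\ge1}2^{-m}\sqrt{1+m}\le\sqrt3$, Schur's test gives $\|\boldsymbol\Omega\|\le\frac{512}3\sqrt3\,\gamma\le300\gamma$. ∎

*Remark 2:* The $k$th subchannel in (1) reaches unit signal-to-noise ratio at a noise level proportional to $\lambda_k$. Theorem 2 says that band-limitation is equivalent to the $k$th and $(k+1)$st of these levels being at least $20\log_{10}k-O(1)$ dB apart.

### C. Recovery of the Band

Suppose that $N=\infty$. With $\alpha_n$ as in Theorem 1 and $\alpha_0=0$, define
$$\hat a_n=\alpha_n\exp\Big(\frac{\alpha_{n+1}^2-\alpha_{n-1}^2}{4n}\Big),\qquad n\ge1.\tag{15}$$
Let $\hat{\mathbf J}$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\hat a_n$. It depends only on the ratios of the Mercer eigenvalues.

**Theorem 3 (The eigenvalues determine the band).** *Let $X$ be a band-limited signal with $N=\infty$, and fix any $T>0$. Then $\hat{\mathbf J}-\mathbf J$ is trace class. Moreover:*

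1. *The essential spectrum of $\hat{\mathbf J}/(\pi T)$ is $\mathcal B_X$.*
2. *Let $\hat S$ be the density of the absolutely continuous part of the spectral measure of $\hat{\mathbf J}/(\pi T)$ at the first coordinate vector. Then $\{\hat S>0\}=\{S_X>0\}$ up to a Lebesgue null set.*

*Consequently, if two signals have the same $I(T)$ on an interval of noise levels and one is band-limited, then so is the other. They have the same band, and their PSDs are positive on the same set up to a null set.*

*Proof:* By (10), $\alpha_n^2=a_n^2+O(1/n)$. Inserting this into the exponent in (15) and using (10) again gives $\hat a_n=a_n(1+O(n^{-2}))$. Thus $\sum_n|\hat a_n-a_n|<\infty$, so $\hat{\mathbf J}-\mathbf J$ is trace class.

Two bounded self-adjoint operators with a trace class difference have the same essential spectrum (Weyl) and unitarily equivalent absolutely continuous parts (Kato–Rosenblum) [13]. The operator $\mathbf J$ is multiplication by $x$ on $\mathcal L^2(\mu)$, whose essential spectrum is the set of non-isolated points of $\operatorname{supp}\mu$. This proves 1).

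Since all $\hat a_n>0$, the first coordinate vector is cyclic for $\hat{\mathbf J}$, as it is for $\mathbf J$. The absolutely continuous parts of the two spectral measures therefore have the same null sets. This proves 2).

The final statement follows from Subsection II-B, Theorem 2, and 1)–2). If $N<\infty$, both spectra are finite sets, so both bands are empty and both PSDs vanish. ∎

*Remark 3:* Suppose that $\alpha_{2n}\to L_0$ and $\alpha_{2n+1}\to L_1$, with finite limits. Then the signal is band-limited, and $\hat{\mathbf J}$ is a compact perturbation of a matrix of period two. The band is therefore
$$|L_0-L_1|\le\pi T|f|\le L_0+L_1.$$
In this case the eigenvalues give both the width of the passband and its center frequency.

### D. Complete Recovery for Short Windows

The last result needs a bound on the dependence of $Z_n$ on the spectrum, uniformly in $n$.

**Lemma 6 (Uniform Lipschitz bound).** *There is an absolute constant $C_*\ge1$ with the following property. Let $\mu$ and $\tilde\mu$ be even, compactly supported measures, each with at least $n$ support points. Suppose that $a_k^2,\tilde a_k^2\le1/2$ for all $k$. Then*
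$$|Z_n-1|\le C_*\sup_ka_k^2,\qquad|Z_n-\tilde Z_n|\le C_*\sup_k|a_k^2-\tilde a_k^2|.$$

*Proof:* See Appendix C. ∎

**Theorem 4 (Uniqueness for short windows).** *There is an absolute constant $c_0>0$ such that the following holds. Let $X$ be a signal band-limited to $W$, with $WT\le c_0$. Then every signal with the same Mercer eigenvalues on $[0,T]$ has the same autocorrelation as $X$ on all of $\mathbb R$.*

*Proof:* Choose $c_0$ so that $8C_*(900\pi c_0)^2<1$, and put $c=\pi c_0$. Then $a_k\le c$, and Lemma 6 gives $Z_n\in[1/2,2]$. By (8),
$$q_{n+1}/q_n\le6c^2/n^2\le1/100.$$
Lemma 2 with $\varepsilon=1/100$ now applies to every positive eigenvalue, and it gives $\gamma\le3c\le1/2$.

Let $\tilde\mu$ belong to the second signal. It has the same $\gamma$, $N$, and $e_n$. By Theorem 2, it is supported in $[-900c,900c]$. Hence $\tilde a_k\le900c$ and $\tilde Z_n\in[1/2,2]$.

Put $\delta=\sup_k|a_k^2-\tilde a_k^2|$. Lemma 6 gives $|\log Z_n-\log\tilde Z_n|\le2C_*\delta$. The left side of (8) is the same for both signals, so
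$$|\log a_n^2-\log\tilde a_n^2|\le8C_*\delta,\qquad1\le n<N.$$
For $n\ge N$, both coefficients vanish. It follows that $\delta\le8C_*(900c)^2\delta$, and so $\delta=0$.

The two measures have the same Jacobi matrix and the same total mass $e_1/2$. Therefore $\mu=\tilde\mu$. ∎

*Remark 4:* Some restriction on $WT$ is necessary. The second example of Subsection II-C shows that any admissible $c_0$ is less than $1/2$.

## V. Conclusions

For real stationary Gaussian signals with continuous autocorrelation, the mutual information of one window in white noise, known on an interval of noise levels, decides whether the signal is band-limited. For a band-limited signal, it determines the support of the spectrum up to isolated lines. When the time-bandwidth product is small enough, it determines the entire spectrum.

These results concern exact data, and we make no claim of stability under measurement error. We have not found the best constant $c_0$. We also do not know whether two different band-limited PSDs without spectral lines can share their Mercer eigenvalues when $WT$ is large.

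## Appendix A: Proof of Lemma 1

Let $\boldsymbol\xi$ and $\boldsymbol\tau$ be obtained from $\boldsymbol x$ and $\boldsymbol t$ by subtracting their means. Extracting factors from the rows and columns of the determinant in (7) gives
$$\mathcal H(\boldsymbol x,z\boldsymbol t)=e^{zp_1(\boldsymbol x)p_1(\boldsymbol t)/n}\,\mathcal H(\boldsymbol\xi,z\boldsymbol\tau).\tag{16}$$
Since $\mathcal H$ is continuous for each $n$, we may assume that $n$ is large in terms of $c$.

We use Cauchy's identity [14], valid when all $|\xi_jy_k|<1$:
$$\Pi(\boldsymbol\xi,\boldsymbol y):=\sum_\kappa s_\kappa(\boldsymbol\xi)s_\kappa(\boldsymbol y)=\exp\sum_{m\ge1}\frac{p_m(\boldsymbol\xi)p_m(\boldsymbol y)}m.\tag{17}$$
We have $p_1(\boldsymbol\xi)=0$ and $|p_m(\boldsymbol\xi)|\le n(2c)^m$, so $\Pi(\boldsymbol\xi,3\boldsymbol\xi/n)=O(1)$. The same holds for $\boldsymbol\tau$. By the Cauchy–Schwarz inequality,
$$\sum_{|\kappa|=m}|s_\kappa(\boldsymbol\xi)s_\kappa(\boldsymbol\tau)|\le C(n/3)^m.\tag{18}$$

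A column of length $\ell\le n$ contributes at least $n(n-1)\cdots(n-\ell+1)\ge(n/e)^\ell$ to $(n)_\kappa$. Hence $(n)_\kappa\ge(n/e)^m$ when $|\kappa|=m$. As $e<3$, (18) gives $\mathcal H(\boldsymbol\xi,\boldsymbol\tau)=O(1)$. Together with (16), this proves the second estimate in (9).

Let $\operatorname{ct}(\kappa)=\sum(j-l)$, summed over the cells of $\kappa$. For $|\kappa|=m$,
$$\frac{n^m}{(n)_\kappa}=1-\frac{\operatorname{ct}(\kappa)}n+O\Big(\frac{m^4e^m}{n^2}\Big).$$
For $m^2\le n/2$ this is Taylor's formula, since $\sum|j-l|\le m^2$. For $m^2>n/2$, each of the three other terms is bounded by a constant times $m^4e^m/n^2$. With $\boldsymbol y=\mathrm i\boldsymbol\tau/n$, (18) now gives
$$\mathcal H(\boldsymbol\xi,\mathrm i\boldsymbol\tau)=\Pi(\boldsymbol\xi,\boldsymbol y)-\frac1n\sum_\kappa\operatorname{ct}(\kappa)s_\kappa(\boldsymbol\xi)s_\kappa(\boldsymbol y)+O(n^{-2}).\tag{19}$$
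By (17),
$$\log\Pi(\boldsymbol\xi,\boldsymbol y)=-\tfrac12V(\boldsymbol x)V(\boldsymbol t)-\frac{\mathrm i\,p_3(\boldsymbol\xi)p_3(\boldsymbol\tau)}{3n^3}+O(n^{-2}).\tag{20}$$

As a polynomial in the power sums, $s_\kappa$ is an eigenfunction, with eigenvalue $\operatorname{ct}(\kappa)$, of the cut-and-join operator [15]
$$\frac12\sum_{j,l\ge1}\Big(jl\,p_{j+l}\frac{\partial^2}{\partial p_j\partial p_l}+(j+l)p_jp_l\frac{\partial}{\partial p_{j+l}}\Big).$$
Apply this operator to (17) as a formal identity, and then specialize. The sum in (19) equals
$$\frac{\Pi(\boldsymbol\xi,\boldsymbol y)}2\sum_{j,l\ge1}\big(p_{j+l}(\boldsymbol\xi)p_j(\boldsymbol y)p_l(\boldsymbol y)+p_j(\boldsymbol\xi)p_l(\boldsymbol\xi)p_{j+l}(\boldsymbol y)\big).$$
Only $j,l\ge2$ contribute, and each summand has modulus at most $2n^3(4c/n)^{j+l}$. So this expression is $O(1/n)$.

Thus $\mathcal H(\boldsymbol\xi,\mathrm i\boldsymbol\tau)=\Pi(\boldsymbol\xi,\boldsymbol y)+O(n^{-2})$. The cubic term in (20) is purely imaginary, and the prefactor in (16) has modulus one when $z=\mathrm i$. Taking squared moduli proves the first estimate in (9). ∎

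## Appendix B: Proof of Lemma 3

We express $K_{\boldsymbol x}(1,-1)$ through a rational approximant $r(s)$ of $e^{-2s}$, and then estimate a sum of residues. Related interpolants of the exponential are studied in [16], but no result from there is needed.

*Step 1: Two rational functions.* Let $E$ be the span of the exponentials, and let $\partial$ denote differentiation on $E$. Define $u,v\in E$ by $u^*h=h(1)$ and $v^*h=h(-1)$ for $h\in E$. Then $|K_{\boldsymbol x}(1,-1)|=|v^*u|$.

Integration by parts gives $\partial+\partial^*=uu^*-vv^*$. Put
$$L=\partial-uu^*=-\partial^*-vv^*,\qquad\text{so that}\qquad L+L^*=-uu^*-vv^*.$$
The eigenvalues $s_1,\dots,s_n$ of $L$ have nonpositive real parts. An eigenvector for an imaginary eigenvalue would vanish at $1$, and would therefore be an eigenvector of $\partial$. This is impossible, since exponentials do not vanish. So $\operatorname{Re}s_j<0$ for all $j$.

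Define $r(s)=v^*(s-L)^{-1}u$. The determinant formula for rank-one perturbations gives
$$\chi(s):=\prod_j\frac{s-\mathrm ix_j}{s-s_j}=1-u^*(s-L)^{-1}u=1-v^*(s-L)^{-1}v.$$
For a rational function $\varphi$, write $\varphi^\#(s)=\overline{\varphi(-\bar s)}$. Let
$$B(s)=\prod_j\frac{s-s_j}{s+\bar s_j}.$$
Then $\chi^\#=B\chi$ and $B^\#=1/B$, and $|B|=1$ on the imaginary axis.

For imaginary $s$, put $h=(s-L)^{-1}u$. Taking the real part of $\langle(s-L)h,h\rangle=\overline{h(1)}$ gives
$$|r(s)|^2=|h(-1)|^2=2\operatorname{Re}h(1)-|h(1)|^2\le1.$$
The function $Br$ has no poles in the closed left half-plane and vanishes at infinity. By the maximum principle,
$$|B(s)r(s)|\le1\qquad\text{for }\operatorname{Re}s\le0.\tag{21}$$

*Step 2: Comparison with the exponential.* Let $\operatorname{Re}s<0$, with $s\ne s_j$ for all $j$. Let $g$ be the projection of $e^{st}$ onto $E$, and put $\psi=e^{st}-g$. Then $\psi\perp E$ and $\psi'-s\psi=(s-\partial)g\in E$. Hence
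$$|\psi(1)|^2-|\psi(-1)|^2=2\operatorname{Re}\langle\psi',\psi\rangle=2\operatorname{Re}s\,\|\psi\|^2\le0.\tag{22}$$
Pairing $\psi'$ with elements of $E$ and integrating by parts gives
$$(s-\partial)g=\psi(1)u-\psi(-1)v.$$
Since $\psi(1)=e^s-u^*g$ and $\psi(-1)=e^{-s}-v^*g$, this can be written in two ways:
$$(s-L)g=e^su-\psi(-1)v,\qquad(s+L^*)g=\psi(1)u-e^{-s}v.$$

Apply $v^*(s-L)^{-1}$ to the first equation and $u^*(s+L^*)^{-1}$ to the second. Using $u^*(s+L^*)^{-1}v=-r^\#$ and $u^*(s+L^*)^{-1}u=\chi^\#-1$, we obtain
$$\chi\,\psi(-1)=e^{-s}-e^sr,\qquad\chi^\#\psi(1)=e^s-e^{-s}r^\#.$$
By (22), it follows that $|e^{2s}-r^\#|\le|B|\,|1-e^{2s}r|$. With (21), this yields $|r^\#|\le|B|+2|e^{2s}|$.

Put $\Psi=(Br)^\#=r^\#/B$ and $\Phi=e^{-2s}B$. The poles of $\Psi$ lie among the $s_j$, and we have proved that
$$|\Psi|\le1\quad(\operatorname{Re}s\ge0),\qquad|\Psi|\le1+\frac2{|\Phi|}\quad(\operatorname{Re}s<0).\tag{23}$$

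*Step 3: Residues.* At infinity, $\Psi(s)=-\overline{v^*u}/s+O(s^{-2})$, and
$$\frac{\Phi'}{\Phi}=-2+\sum_j\Big(\frac1{s-s_j}-\frac1{s+\bar s_j}\Big)=-2+O(s^{-2}).$$
The residues of the rational function $\Psi\Phi'/\Phi$ at its finite poles therefore sum to $2\overline{v^*u}$. Those in the right half-plane sum to $-\sum_j\Psi(-\bar s_j)$, which has modulus at most $n$ by (23).

For the others, take a regular value $\theta\in(0,1)$ of $|\Phi|$, and let
$$U=\{s:\operatorname{Re}s<0,\ |\Phi(s)|<\theta\}.$$
Since $|\Phi|\ge|B|$ in the left half-plane, $U$ is relatively compact in that open half-plane. It has a smooth boundary and contains all the $s_j$.

Along the positively oriented boundary of $U$, the argument of $\Phi$ increases, by the Cauchy–Riemann equations. Its total increase is $2\pi n$, by the argument principle. So (23) gives
$$\Big|\frac1{2\pi\mathrm i}\oint_{\partial U}\Psi\,\frac{\mathrm d\Phi}{\Phi}\Big|\le n\Big(1+\frac2\theta\Big).$$
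Letting $\theta\to1$, we conclude that $2|v^*u|\le n+3n$. ∎

## Appendix C: Proof of Lemma 6

We show that $Z_n$ is a power series in $a_1^2,a_2^2,\dots$ with constant term $1$, and that the absolute values of its coefficients have a sum bounded independently of $n$. This suffices. Indeed, a monomial of degree $d\ge1$ in variables from $[0,1/2]$ is at most the largest variable, and its Lipschitz constant in the supremum norm is at most $d\,2^{1-d}\le1$.

Let $m_{\kappa\nu}(\boldsymbol a)=\mathbb E[s_\kappa(\boldsymbol x)s_\nu(\boldsymbol x)]$ in the ensemble of $\mu$. By (7),
$$Z_n=\sum_{\kappa,\nu}\mathrm i^{|\kappa|-|\nu|}\,\frac{m_{\kappa\nu}(\boldsymbol a)\,m_{\kappa\nu}(\boldsymbol\beta)}{(n)_\kappa(n)_\nu}.\tag{24}$$
We may normalize $\mu$ to have mass one. Put $k_j=\kappa_j+n-j$ and $k_l'=\nu_l+n-l$. Andréief's identity gives
$$m_{\kappa\nu}(\boldsymbol a)=\frac1{H_n(\mu)}\det\Big[\int x^{k_j+k'_l}\,\mathrm d\mu\Big]_{j,l=1}^n.$$

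We use the lattice path description of such determinants [17]. The $(j,l)$ entry is the top left entry of $\mathbf J^{k_j+k_l'}$. It is therefore the total weight of the paths from $(-k_j,0)$ to $(k'_l,0)$ with steps $(1,\pm1)$ and nonnegative heights, where a step between heights $h-1$ and $h$ has weight $a_h$. The weight of each path is a monomial in the $a_h^2$. By the Lindström–Gessel–Viennot lemma, the determinant is a signed sum over vertex-disjoint families of paths.

Each path stays on one of two sublattices, according to the parity of its starting point. On each sublattice, disjoint paths are nested. So the matching of starting points to endpoints, and hence the sign, depends only on $\kappa$ and $\nu$.

The $n$ paths meet the vertical axis at distinct heights $y_0<\dots<y_{n-1}$, where $y_k\ge k$. The path through $y_k$ has weight divisible by $(a_1\cdots a_k)^2$. By (5), the weight of every family is divisible by $H_n(\mu)$.

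It follows that $m_{\kappa\nu}$ is a polynomial in the $a_k^2$ whose coefficients all have the same sign. It is either zero or homogeneous of degree $|\kappa|+|\nu|$ in $\boldsymbol a$. Consequently, $m_{\kappa\nu}(\boldsymbol a)m_{\kappa\nu}(\boldsymbol\beta)$ has nonnegative coefficients as a polynomial in $\boldsymbol a$, and (24) has constant term $1$. The sum of the absolute values of its coefficients is at most
$$\sum_{\kappa,\nu}\frac{m_{\kappa\nu}(1,1,\dots)\,m_{\kappa\nu}(\boldsymbol\beta)}{(n)_\kappa(n)_\nu}=\mathbb E\,\mathcal H(\boldsymbol x,\boldsymbol t)^2\le C\,\mathbb E\,e^{2|p_1(\boldsymbol x)|}.$$
Here $\boldsymbol x$ is drawn from the ensemble of the semicircle law on $[-2,2]$, for which all $a_k=1$. The last inequality is Lemma 1 with $c=2$.

Finally, the function $s\mapsto\log\mathbb Ee^{sp_1(\boldsymbol x)}$ vanishes at $s=0$ together with its derivative. Its second derivative is the variance of $p_1$ in the ensemble of the semicircle law weighted by $e^{sx}$. By (6), this variance is the square of one off-diagonal entry of a Jacobi matrix of norm at most $2$, so it is at most $4$. Hence $\mathbb Ee^{sp_1}\le e^{2s^2}$, and $\mathbb Ee^{2|p_1|}\le2e^8$ for every $n$. ∎
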